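# On the defect of $\mathbf K^\Delta$

Claude

*Autonomous unpublished manuscript*

Let $\mathbf K\subset\mathbf R^n$ be an $n$-dimensional convex polyhedron with at least one extreme point, and let $\mathbf K^\Delta$ be the convex hull of its extreme points. When $\mathbf K$ is nondegenerate, Chung, Murty and Chang proved that $\mathbf K^\Delta$ has the same dimension as the smallest face of $\mathbf K$ containing it. We call the difference between these dimensions the defect, and ask which sets of defects occur among polyhedra with a common facial structure. We show that every nonempty finite set of nonnegative integers occurs, even if the bounded edges form a tree and no extreme point lies on more than $n+2$ facets. For trees with at most $n+1$ facets at each extreme point, the sets that occur are exactly the intervals, and finding the largest defect from the facial structure is hard for the existential theory of the reals. We also give a sharp bound on the defect in terms of the degeneracy and the dimension of $\mathbf K^\Delta$.

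*Keywords.* Unbounded convex polyhedron, convex hull of extreme points, degeneracy, facial structure, dimension, sign patterns, minimum rank.

## 1. Introduction

Every polyhedron $\mathbf K\subset\mathbf R^n$ considered here has dimension $n$ and at least one extreme point. It is represented by a system $Dx\ge d$ with real data and one constraint for each facet. Its *degeneracy* $\sigma(\mathbf K)$ is the largest number of facets through an extreme point, minus $n$. Let $f(\mathbf K)$ be the dimension of the smallest face containing all the extreme points. The *defect* is

$$\delta(\mathbf K)=f(\mathbf K)-\dim\mathbf K^\Delta .$$

It counts the independent equations of $\mathbf K^\Delta$ beyond those obtained by turning constraints of $\mathbf K$ into equations. The earlier work closest to ours is the following.

(1) Chung, Murty and Chang [5] showed that the facial structure of $\mathbf K$ does not determine that of $\mathbf K^\Delta$. When $\sigma=0$ it does determine the dimension, since their Theorem 4 says that $\delta=0$. They gave an example in $\mathbf R^3$ with $\sigma=\delta=1$, and left the equations of $\mathbf K^\Delta$ in the degenerate case as an open problem.

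(2) Later papers have studied what the vertex-facet incidences reveal about an unbounded polyhedron [7], the hardness of listing its extreme points [8], and their number when all bounded faces have small dimension [6]. We know of no extension of the dimension formula to degenerate polyhedra.

(3) The set of all realizations of the face lattice of a polytope can be as complicated as an arbitrary primary semialgebraic set [11, 12]. We borrow two devices from this theory: gluing polytopes along facets, in dual form, and Lawrence's doubling of the columns of a matrix.

The two findings in (1) suggest a question. Call two polyhedra *equivalent* if their posets of nonempty faces, bounded and unbounded, are isomorphic. Equivalent polyhedra have the same $n$, $\sigma$ and $f$. Define

$$\operatorname{Spec}\mathbf K=\{\delta(\mathbf K'):\ \mathbf K'\text{ is equivalent to }\mathbf K\}.$$

The dimensions of $\mathbf K^\Delta$ compatible with the facial structure are then the numbers $f-\delta$, for $\delta\in\operatorname{Spec}\mathbf K$. *Which sets are spectra, and how much degeneracy do they need?*

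Call $\mathbf K$ a *tree polyhedron* if its extreme points and bounded edges form a tree. Our answers are as follows.

(a) If $\dim\mathbf K^\Delta=k\ge1$, then $\delta\le\sigma(k-1)$, and this is sharp (Theorem 1).

(b) The spectra of tree polyhedra with $\sigma\le1$ are exactly the nonempty finite intervals of nonnegative integers (Theorem 3). Already in this class, finding the largest defect contains the minimum rank problem for sign patterns (Corollary 1).

(c) Every nonempty finite set of nonnegative integers is the spectrum of a tree polyhedron with $\sigma\le2$ (Corollary 2).

For example, there is a facial structure for which $\dim\mathbf K^\Delta$ takes the values $n$ and $n-100$, and no others.

## 2. Results on the size of the defect

We call the affine functions $D_{i.}x-d_i$ *slacks*. For a nonempty face $\mathbf F$, let $I(\mathbf F)$ be the set of slacks vanishing on it. We use three standard facts.

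(i) The extreme points and bounded edges of any nonempty face form a connected graph [7, Lemma 2.1].

(ii) The affine functions vanishing on $\mathbf F$ are the linear combinations of $I(\mathbf F)$.

(iii) For an extreme point $v$, the set

$$\mathbf W(v)=\{(s(x))_{s\in I(v)}:\ x\in\mathbf R^n\}$$

is an $n$-dimensional subspace of $\mathbf R^{I(v)}$. Call the supports of its nonnegative vectors the *supports at $v$*. They are the sets $I(v)\setminus I(\mathbf F)$, for the faces $\mathbf F$ containing $v$.

By (iii), two polyhedra are equivalent iff their slacks can be named so that they have the same sets $I(v)$ and the same supports at each $v$. The minimal nonempty supports at $v$ correspond to the edges at $v$. We say that such an edge *releases* the slacks in its support.

Our examples are built one extreme point at a time. Call a polyhedron *spread* if, along each unbounded edge, every slack either vanishes identically or increases strictly. A pointed cone is spread.

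**Lemma 1.** *Let $\mathbf K$ be spread, and let $\rho=\{v+\theta u:\theta\ge0\}$ be an unbounded edge. Put $w=v+u$, and let $\psi$ be the sum of the slacks in $I(\rho)$. Let $\varphi_1,\dots,\varphi_m$ be affine functions equal to $1$ at $v$ and to $0$ at $w$. For all large $N$, adding the constraints*

$$\varphi_j+N\psi\ge0,\qquad j=1\text{ to }m,\tag{1}$$

*gives a spread polyhedron whose only new extreme point is $w$. The new slacks are positive at all the old extreme points. The slacks vanishing at $w$ are the new ones and those in $I(\rho)$. The edge $\rho$ becomes $[v,w]$, the other edges of $\mathbf K$ are unchanged, and the other edges at $w$ are unbounded.*

**Proof.** Write $\bar s$ for the linear part of an affine function $s$. Since $\mathbf K$ is spread, $\bar s(u)>0$ for every slack $s\notin I(\rho)$. Any other unbounded edge lies in the zero set of such a slack, so it is not parallel to $\rho$. Hence $\psi$ increases strictly along every other unbounded edge. Also, $\psi$ is positive at every extreme point other than $v$. For large $N$, therefore, the new slacks are positive at all extreme points of $\mathbf K$, and increase strictly along all unbounded edges other than $\rho$.

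Each face is the sum of the convex hull of its extreme points and the cone generated by the directions of its unbounded edges. So the new slacks are positive on every face of $\mathbf K$ that does not contain $\rho$. At a feasible point where a new slack vanishes, the only old slacks that can vanish are thus those in $I(\rho)$. These and the new slacks all vanish at $w$, and have rank $n$. So $w$ is the only new extreme point.

Let $r$ be the direction of an edge at $w$ other than $[v,w]$, scaled so that $\bar\psi(r)=1$. Some new slack vanishes on this edge, so $\bar\varphi_j(r)=-N$ for some $j$. Then $r_0=r-Nu$ belongs to

$$\{x:\ \bar s(x)\ge0\text{ for }s\in I(\rho),\ \ \bar\psi(x)=1,\ \ \bar\varphi_j(x)=0\}.$$

This set is compact and independent of $N$. For large $N$, every old slack $s\notin I(\rho)$ therefore satisfies $\bar s(r)=\bar s(r_0)+N\bar s(u)>0$. So the edge is unbounded, and the new polyhedron is spread. □

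We call this operation *cutting* $\rho$. It preserves the differences $\varphi_i-\varphi_j$, which lets us prescribe linear identities among the slacks at $w$.

The inequality in the next theorem is obtained by enlarging a face one step at a time, as in the proof of [5, Theorem 3].

**Theorem 1.** *If $\sigma(\mathbf K)\le\sigma$ and $\dim\mathbf K^\Delta=k\ge1$, then $\delta(\mathbf K)\le\sigma(k-1)$. For every $\sigma\ge0$ and $k\ge2$, equality holds for some unbounded tree polyhedron.*

**Proof.** Let $\mathbf F_1$ be a bounded edge. Suppose that $\mathbf F_j$ is a face containing $j+1$ affinely independent extreme points, but not all the extreme points of $\mathbf K$. By (i), some bounded edge $e=[v,w]$ has $v\in\mathbf F_j$ and $w\notin\mathbf F_j$. Let $\mathbf F_{j+1}$ be the smallest face containing $\mathbf F_j$ and $e$. It contains $j+2$ affinely independent extreme points.

Since $|I(v)|\le n+\sigma$ and $|I(e)|\ge n-1$, the edge $e$ releases at most $\sigma+1$ slacks at $v$. As $I(\mathbf F_{j+1})=I(\mathbf F_j)\cap I(e)$, we have $\dim\mathbf F_{j+1}\le\dim\mathbf F_j+\sigma+1$. The process stops with $j\le k$. Hence $f\le1+(\sigma+1)(k-1)$, which is the required inequality.

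For sharpness, put $n=1+(\sigma+1)(k-1)$. Start from the nonnegative orthant with coordinates $s_0$ and $s_{ji}$, where $1\le j<k$ and $0\le i\le\sigma$. Take the $s_0$-axis as the current edge. For $j=1$ to $k-1$, cut the current edge using functions of the form $\varphi-s_{ji}$, $0\le i\le\sigma$, and call the new slacks $s'_{ji}$.

Exactly $n+\sigma$ slacks vanish at the new extreme point. The identities among them say that $s_{ji}+s'_{ji}$ is independent of $i$. So there is an unbounded edge releasing $s_{j0},\dots,s_{j\sigma}$, and we make it the current edge. After the last step, cut the current edge with a single function.

The result has $k+1$ extreme points, and no slack vanishes at all of them. Thus $f=n$ and $\dim\mathbf K^\Delta\le k$. The inequality already proved forces $\dim\mathbf K^\Delta=k$, and so $\delta=\sigma(k-1)$. □

## 3. On the defects compatible with a facial structure

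We now construct polyhedra in which the defect depends on all the rows of a matrix, while each extreme point involves only a few of them.

Let $M$ be a real $p\times q$ matrix, with $p,q\ge1$. A *schedule* is a sequence

$$\emptyset=R_0,\ R_1,\ \dots,\ R_{2p}=\emptyset$$

of sets of rows, in which consecutive sets differ by one row and each row enters once and leaves once. Write $M_R$ for the submatrix with rows in $R$, and put

$$\Sigma_j(M)=\{(\operatorname{supp}y,\ \operatorname{sign}(M_{R_j}y)):\ y\in\mathbf R^q,\ y\ge0\}.$$

A $p\times q$ matrix $M'$ is *locally equivalent* to $M$ if $\Sigma_j(M')=\Sigma_j(M)$ for all $j$.

### The results

**Theorem 2.** *For every matrix $M$ with a schedule, there is an unbounded tree polyhedron $\mathbf K(M)$ of dimension $n=3p+q$, with $f=n$ and $\sigma=\max_j|R_j|$, such that*

$$\operatorname{Spec}\mathbf K(M)=\{p-\operatorname{rank}M':\ M'\text{ is locally equivalent to }M\}.\tag{2}$$

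*If $M$ is rational, then $\mathbf K(M)$ can be taken rational. Every rational polyhedron equivalent to $\mathbf K(M)$ has defect $p-\operatorname{rank}M'$ for some rational $M'$ locally equivalent to $M$.*

**Proof.** *Construction.* Start from the nonnegative orthant with coordinates $y_1,\dots,y_q$ and $z_i,a_i,b_i$ for $i=1$ to $p$. Let $v_0=0$. For $j=1$ to $2p$, obtain $v_j$ by cutting an edge at $v_{j-1}$, as follows.

* If row $i$ enters at step $j$, cut the edge releasing $z_i$. Use two functions whose difference is $a_i-b_i-(My)_i$. The two new slacks $a'_i,b'_i$ then satisfy the identity

$$a_i-b_i-a'_i+b'_i=(My)_i.\tag{3}$$

* If row $i$ leaves at step $j$, cut the edge releasing $a_i$ and $b_i$. Use one function, and call the new slack $z'_i$.

By induction, $I(v_j)$ consists of all the $y_l$ and, for each row $i$, the slacks

$$\begin{array}{ll}
z_i,\ a_i,\ b_i,&\text{if }i\text{ has not entered},\\
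a_i,\ b_i,\ a'_i,\ b'_i,&\text{if }i\in R_j,\\
z'_i,\ a'_i,\ b'_i,&\text{if }i\text{ has left}.
\end{array}$$

Thus $|I(v_j)|=n+|R_j|$. The identities (3) for $i\in R_j$ are independent, so they define $\mathbf W(v_j)$. It follows that the edge required at the next step exists. It is unbounded, because the only bounded edge at $v_j$ so far releases primed slacks.

Finally, at each of $v_0$ and $v_{2p}$, cut the $q$ edges releasing $y_1,\dots,y_q$, with one function each. Call the $2q$ new extreme points *leaves*.

The result is the tree polyhedron $\mathbf K(M)$. Every slack defines a facet, since at an extreme point $v$ where it vanishes, it is the only zero coordinate of some nonnegative vector in $\mathbf W(v)$. No slack vanishes at all the extreme points, so $f=n$. All choices can be made rational if $M$ is rational.

*The facial structure.* The sets $I(v)$ do not depend on $M$, and the leaves are nondegenerate. Given $y\ge0$, the possible supports of a nonnegative solution $(a_i,b_i,a'_i,b'_i)$ of (3) depend only on the sign of $(My)_i$. So $\Sigma_j(M)$ determines the supports at $v_j$.

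Conversely, $(Y,\varepsilon)\in\Sigma_j(M)$ iff

$$\{y_l:l\in Y\}\cup\{a_i:\varepsilon_i=+\}\cup\{b_i:\varepsilon_i=-\}\tag{4}$$

is a support at $v_j$. In particular, locally equivalent matrices give equivalent polyhedra.

*Recovering a matrix.* Let $\mathbf K'$ be any polyhedron equivalent to $\mathbf K(M)$, and give its slacks and extreme points the same names. Fix $j$, and consider $\mathbf W(v_j)$ for $\mathbf K'$.

For each $i\in R_j$, this space contains nonnegative vectors with supports $\{a_i,b_i\}$, $\{a_i,a'_i\}$ and $\{a'_i,b'_i\}$. They span a hyperplane in these four coordinates. After positive rescaling of the four slacks, that hyperplane is $a_i-b_i-a'_i+b'_i=0$. The space $\mathbf W(v_j)$ also contains the unit vector of each remaining coordinate other than the $y_l$. Together these vectors span a subspace of dimension $n-q$, on which $y=0$.

For each $l$, the space $\mathbf W(v_j)$ contains a vector whose $y$-part is the $l$th unit vector. These $q$ vectors supply the remaining dimensions. Hence, for each $i\in R_j$, the function $a_i-b_i-a'_i+b'_i$ is identically equal to a linear combination of the $y_l$.

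Apply this to each row $i$ at the step where it enters. We obtain a matrix $M'$ such that (3), with $M'$ in place of $M$, holds identically for every $i$. By counting dimensions, these identities for $i\in R_j$ define $\mathbf W(v_j)$, for every $j$. By (4), $M'$ is locally equivalent to $M$. If $\mathbf K'$ is rational, the rescalings and $M'$ can be taken rational. For $\mathbf K'=\mathbf K(M)$ we may take $M'=M$.

*The equations of $(\mathbf K')^\Delta$.* An affine function vanishing at $v_0$ has a unique expression

$$\xi=\sum_i(\alpha_ia_i+\beta_ib_i+\zeta_iz_i)+\sum_l\eta_ly_l .$$

It vanishes at the leaves adjacent to $v_0$ iff $\eta=0$. We now follow the path $v_0,\dots,v_{2p}$, keeping $\xi$ expressed in the slacks that vanish at the current point.

When row $i$ enters, only $z_i$ is released, so $\xi$ vanishes at the next point iff $\zeta_i=0$. When row $i$ leaves, only $a_i$ and $b_i$ are released, and (3) gives $a_i=b_i>0$ at the next point. So $\xi$ vanishes there iff $\beta_i=-\alpha_i$. In that case we replace $\alpha_i(a_i-b_i)$ by $\alpha_i(a'_i-b'_i+(M'y)_i)$.

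On reaching $v_{2p}$ we have

$$\xi=\sum_i\alpha_i(a'_i-b'_i)+\alpha M'y .$$

This vanishes at the remaining leaves iff $\alpha M'=0$. So the equations satisfied by all extreme points of $\mathbf K'$ are exactly

$$\sum_i\alpha_i(a_i-b_i)=0,\qquad\text{where }\alpha M'=0 .$$

Thus $\delta(\mathbf K')=p-\operatorname{rank}M'$. Every matrix $M'$ locally equivalent to $M$ arises in this way, from $\mathbf K'=\mathbf K(M')$. This proves (2). □

Consider the schedule in which each row leaves immediately after it enters. Local equivalence then means having the same pattern of signs $+,-,0$. So we obtain a polyhedron with $\sigma=1$ and

$$\operatorname{Spec}\mathbf K(M)=\{p-\operatorname{rank}M':\ \operatorname{sign}M'=\operatorname{sign}M\}.\tag{5}$$

**Corollary 1.** *Let a tree polyhedron with $\sigma=1$ and $f=n$ be specified by the sets $I(\mathbf F)$ of all its extreme points and edges, bounded or unbounded.*

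(a) *It is NP-hard to decide whether some equivalent polyhedron has $\dim\mathbf K^\Delta<n$.*

(b) *Given also $k$, deciding whether some equivalent polyhedron has $\dim\mathbf K^\Delta\le k$ is hard for the existential theory of the reals.*

(c) *There is such a polyhedron, with integer data, whose largest defect is attained by no equivalent polyhedron with rational data.*

**Proof.** The input determines the facial structure, since every support at $v$ is a union of minimal ones. For the polyhedron in (5), the input can be written down from $\operatorname{sign}M$ in polynomial time. Indeed, at a degenerate extreme point, an edge releases either one slack absent from (3), or two slacks whose coefficients have opposite signs when (3) is written with right side zero.

The three statements now follow from (5), the last part of Theorem 2, and these known results, in order. It is NP-complete to decide whether a sign pattern admits a matrix with linearly dependent rows [9]. It is complete for the existential theory of the reals to decide whether it admits a matrix of rank at most three [1, 3]. There is a sign pattern whose minimum rank is larger over the rationals than over the reals [2, 10]. □

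Here all the extreme points are listed in the input, so the hardness has a different source from that in [5] and [8]. Nevertheless, the spectra in this class have a simple form.

**Theorem 3.** *A set is the spectrum of a tree polyhedron with $\sigma\le1$ iff it equals $\{a,a+1,\dots,b\}$ for some integers $0\le a\le b$.*

**Proof.** To obtain this interval, take a block diagonal matrix with $b-a$ positive $2\times2$ blocks and one positive $1\times1$ block. Append $a$ zero rows, and apply (5).

Conversely, let $\mathbf K$ be a tree polyhedron with $\sigma\le1$. Each bounded edge $e$ has $|I(e)|=n-1$ or $n$. Call it *plain* in the first case, so that its slacks are independent. If there is no plain edge, then every bounded edge releases one slack at each end. The proof of Theorem 1 then gives $\delta=0$ for all equivalent polyhedra. So assume that there is a plain edge.

At a degenerate extreme point $v$, the slacks in $I(v)$ satisfy one identity $r\cdot s=0$, unique up to a scalar. We regard $r$ as a vector indexed by all the slacks. It has entries of both signs. The minimal supports at $v$ are the singletons $\{j\}\subset I(v)$ with $r_j=0$ and the pairs $\{j,k\}$ with $r_jr_k<0$. So the supports at $v$ and the signs of $\pm r$ determine each other.

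The extreme points at which all the slacks in $\operatorname{supp}r$ vanish are those of a face. They form a subtree, which we call the *domain* of $r$. Let $r^1,\dots,r^p$ be the distinct identities. Their domains are disjoint, and a bounded edge lies within a domain iff it is not plain. Call a list of $p$ vectors *admissible* if it has the same signs as $r^1,\dots,r^p$. Every polyhedron equivalent to $\mathbf K$ gives an admissible list.

*Every admissible list is realized.* Choose a root of the tree, and start from the cone whose slacks satisfy just the identity prescribed at the root, if any. Add the other extreme points in order away from the root.

Suppose that $v$ has been constructed and $e=[v,w]$ is the next edge. The supports at $v$ are correct, so the current polyhedron has an unbounded edge at $v$ with slack set $I(e)$. The slacks in $I(w)\setminus I(e)$ have not yet been used, because the extreme points of a facet form a subtree.

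If there is one such slack, cut with any one function. The identities at $w$ are then those among $I(e)$, as required. If there are two, say $s_j$ and $s_k$, then $e$ is plain and $w$ is the first point of a new domain. Restricting the identity at $w$ to $e$ in $\mathbf K$ shows that $r_jr_k<0$. Let $r$ now denote the prescribed vector, with $r_j>0$. Cut with $\varphi_1$ and $\varphi_2=\varphi_1+\sum_{i\in I(e)}r_is_i$, and divide the new slacks by $r_j$ and $|r_k|$, respectively. This gives the prescribed identity. By (iii), the final polyhedron is equivalent to $\mathbf K$.

*Changing the list.* Deleting a plain edge $e$ splits the tree into parts $T_1$ and $T_2$, and each domain lies in one of them. Let $\mathbf L_i$ be the span of the identities whose domains lie in $T_i$. An affine function vanishing on $e$ is $\lambda\cdot s$ for a unique $\lambda\in\mathbf R^{I(e)}$. It vanishes on $T_i$ iff $\lambda$ belongs to

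$$\mathbf V_i=\mathbf R^{I(e)}\cap\bigcap_{e'\text{ an edge of }T_i}\bigl(\mathbf R^{I(e')}+\mathbf L_i\bigr).$$

Sufficiency is clear. For necessity, walk from $e$ to $e'$ and use (ii): the expressions for the function on two consecutive edges differ by an identity at their common extreme point. Consequently

$$\delta=\dim(\mathbf V_1\cap\mathbf V_2)-(n-f),$$

which depends only on the list.

Now multiply coordinate $j$ of every identity in $T_2$ by $\theta>0$. This replaces $\mathbf V_2$ by its image under the same scaling. The subspace $\mathbf V_1\cap\mathbf V_2\cap\{\lambda_j=0\}$ is unchanged, so $\delta$ changes by at most one. Multiplying coordinate $j$ of all the identities by $\theta$ does not change $\delta$.

These two moves suffice to multiply a single coefficient $r^i_j$ by $\theta$. The edges leaving the domain of $r^i$ are plain. For each of them in turn, multiply coordinate $j$ by $1/\theta$ in all identities beyond it. Then multiply coordinate $j$ by $\theta$ everywhere. Thus any two admissible lists are joined by a sequence of admissible lists along which $\delta$ changes by at most one at each step. The spectrum is therefore an interval. □

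With one more facet at an extreme point, the facial structure can force coefficients at distant extreme points to be equal. The introduction of auxiliary unknowns in the next proof is a standard linearization device; compare [13].

**Theorem 4.** *Let $H(u)$ be a matrix with $p_0$ rows whose entries are homogeneous linear forms, with integer coefficients, in $u\in\mathbf R^k$, $k\ge1$. There is an unbounded tree polyhedron $\mathbf K$ with integer data, $\sigma=2$ and $f=n$, such that*

$$\operatorname{Spec}\mathbf K=\{p_0-\operatorname{rank}H(u):\ u\in\mathbf R^k\}.$$

**Proof.** Let $\mathbf T=\{t:0<t_1<\dots<t_{3k}\}$, and substitute

$$u_j=t_{3j-2}+t_{3j-1}-t_{3j}.$$

This maps $\mathbf T$ onto $\mathbf R^k$. Indeed, for each $j$ in turn, choose $t_{3j-2}$ larger than $0$, $u_j$ and all earlier coordinates. Then choose $t_{3j-1}>t_{3j-2}$ and solve for $t_{3j}$.

Write each entry of $H$ as a sum of terms $\pm t_j$, with repetitions allowed, and consider the system $\mu H=0$. For each term $\pm t_j$ in row $i$, introduce two unknowns $\alpha,\alpha'$ and the equations

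$$\alpha+t_j\mu_i=0,\qquad\alpha+\alpha'=0 .$$

Then $\alpha=-t_j\mu_i$ and $\alpha'=t_j\mu_i$. Each original equation now says that a sum of distinct new unknowns is zero. The enlarged system has a solution space of dimension $p_0-\operatorname{rank}H(u)$.

Write its coefficient matrix with one row for each unknown and one column for each equation. The rows of the new unknowns form a fixed $0$–$1$ matrix $A$. The rows of the $\mu_i$ form $B\operatorname{diag}(\tau)$, where $B$ is a fixed $0$–$1$ matrix and $\tau_l=t_{j(l)}$ for fixed indices $j(l)$. For a zero column of $B$, take $j(l)=1$.

Add two rows, named $g$ and $h$, to form

$$M_0(t)=\begin{pmatrix}1\ \cdots\ 1\\ \tau\\ A\\ B\operatorname{diag}(\tau)\end{pmatrix},\qquad
M(t)=\bigl(\,M_0(t)\ \ \ {-M_0(t)}\ \ \ e_g\ \ \ e_h\,\bigr).$$

Here $g$ is the first row, $h$ is the second, and $e_g,e_h$ are their unit columns. These two columns force the multipliers of rows $g$ and $h$ to vanish. So the left null space of $M(t)$ has dimension $p_0-\operatorname{rank}H(u)$.

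Use the following schedule. Row $g$ enters, and then each row of $A$ enters and leaves in turn. Next $h$ enters and $g$ leaves. Then each row of $B$ enters and leaves in turn, and finally $h$ leaves. Each $R_j$ has at most two rows. By Theorem 2, applied to $M(t)$ for an integer $t\in\mathbf T$, it suffices to prove two claims.

*All the matrices $M(t)$, $t\in\mathbf T$, are locally equivalent.* Within any $R_j$, each minor is a constant multiple of $1$, $\tau_l$, $\tau_l\tau_{l'}$ or $\tau_l-\tau_{l'}$. Its sign is therefore constant on $\mathbf T$. The signs of the maximal minors of a matrix of full row rank determine the sign vectors in its null space [4, Chapter 3]. Applying this to $(M_{R_j}\ \ {-\mathrm{Id}})$ shows that $\Sigma_j(M(t))$ is constant.

*If $M'$ is locally equivalent to $M(t)$, then $\operatorname{rank}M'=\operatorname{rank}M(t')$ for some $t'\in\mathbf T$.* Taking $y$ to be a unit vector shows that $M'$ has the sign pattern of $M(t)$. In particular, its last two columns are positive multiples of $e_g$ and $e_h$.

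Let $l$ be a column of the first block, and let $l^-$ be its partner in the second. For each $j$, some $y\ge0$ with support $\{l,l^-\}$ satisfies $M'_{R_j}y=0$. So, on the rows in $R_j$, column $l^-$ of $M'$ is a negative multiple of column $l$. Every nonempty $R_j$ contains $g$ or $h$, these rows are positive on the first block, and $\{g,h\}$ is one of the $R_j$. Hence the multiple is the same for all rows.

Now let $R_j=\{c,i\}$, where $c$ is $g$ or $h$. For distinct columns $l,m$ of the first block, consider $y\ge0$ with support $\{l,m^-\}$ and $(M'y)_c=0$. The sign of $(M'y)_i$ is the sign of

$$\frac{M'_{il}}{M'_{cl}}-\frac{M'_{im}}{M'_{cm}} .$$

By local equivalence, this sign is the same for $M'$ as for $M(t)$.

Scale the columns of the first block so that row $g$ consists of ones. The sets $\{g,i\}$ show that each row of $A$ is reproduced up to a positive factor. The set $\{g,h\}$ shows that row $h$ is a positive vector $\tau'$ whose entries have the same equalities and order as those of $\tau$. Thus $\tau'_l=t'_{j(l)}$ for some $t'\in\mathbf T$. The sets $\{h,i\}$ show that the remaining rows are positive multiples of those of $B\operatorname{diag}(\tau')$. So $M'$ differs from $M(t')$ only by positive scalings of rows and columns. □

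**Corollary 2.** *Every nonempty finite set $S$ of nonnegative integers is the spectrum of an unbounded tree polyhedron with integer data, $\sigma\le2$ and $f=n$.*

**Proof.** If $S$ has one element, use the construction in Theorem 3. Otherwise, write $S=\{s_0>s_1>\dots>s_k\}$, and put $r_j=s_0-s_j$. Let $H(u)$ be the $s_0\times s_0$ matrix with

$$H_{il}=\begin{cases}u_j,&\text{if }i+l=r_j+1\text{ for some }j=1\text{ to }k,\\ 0,&\text{otherwise.}\end{cases}$$

For $u=0$, its rank is $0$. Otherwise, let $j$ be the largest index with $u_j\ne0$. Then $H(u)$ vanishes outside its leading $r_j\times r_j$ block. That block is triangular with respect to its antidiagonal, whose entries all equal $u_j$, so the rank is $r_j$. The values of $s_0-\operatorname{rank}H(u)$ are therefore exactly the elements of $S$, and Theorem 4 applies. □

Corollary 2 determines which sets are spectra, and Theorem 3 shows that its bound $\sigma\le2$ is best possible for tree polyhedra. The proof of Theorem 3 needs the bounded edges to form a tree. We do not know whether a polyhedron with $\sigma=1$ whose bounded edges contain a cycle can have a gap in its spectrum.
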